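# The Price of Operator-Norm Certificates in Wasserstein Robust Classification: Sharp Bounds and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Le et al. (2025) certify the worst-case cross-entropy of a network over a Wasserstein ball through the $\ell_r\to\ell_s$ norm of its logit Jacobian. We determine how much of the slack in this certificate training can remove. We minimize both the certificate and the true worst-case loss over ReLU networks of all sizes. For $K$ classes and input dimension $n\ge4s$, the largest ratio of the two optimal values is $\Theta(1+(\log K)/s)$. Keeping the loss within a smaller factor $a$ costs a factor of order $K^{1/(as)}$ in the radius. For fixed $n$ and $s$, the ratio has a phase transition at $n=s$. In the Euclidean case it is bounded on the line, equals $(1+o(1))\log K/\log\log K$ in the plane, and is $\Theta(\log K)$ from dimension three onward. For $s\ge2$, all these bounds also hold for the stronger certificate that combines Lipschitz features of any width with an exactly analyzed linear head.

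## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) judges a classifier by its largest expected loss under a bounded transport of the data (Mohajerin Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023). For deep networks this value is usually replaced by a Lipschitz upper bound. Le et al. (2025) use the exact $\ell_r\to\ell_s$ Lipschitz constant of the logits, following Jordan & Dimakis (2020), and give a sufficient condition for their bound to be attained. A particular network can easily have a loose bound. However, one is free to train another network, and for classification accuracy it is known that a Lipschitz constraint loses little in principle (Leino et al., 2021; Béthune et al., 2022). We therefore ask whether every dataset with a small optimal WDRO loss admits *some* network with a small certificate. For cross-entropy with many classes the answer is no, and we find the order of the gap. Our contributions are the following.

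1. We give a conversion that works on every dataset. For any $a\ge1$, a network with worst-case loss $v$ at radius $36K^{1/(as)}\epsilon$ yields networks whose certificates at radius $\epsilon$ approach $av$ or less (Theorem 3.1). We do not bound the size of the new networks.

2. We show that this conversion is optimal up to a universal constant in the radius when $n\ge4s$ (Theorem 3.2 and Corollary 3.3). In particular, for $K$ a power of two, some dataset has optimal worst-case loss $O(s)$ while no network has a certificate below $\log K$, the loss of a uniform guess. For $s\ge2$ the example also defeats Lipschitz features with an arbitrary linear head, even if the Lipschitz bound is replaced by the exact modulus of continuity of the features.

3. We find the order of the gap for every fixed $n$ and finite $s$ (Theorem 4.1). It stays bounded as $K$ grows exactly when $n<s$. At the critical dimension $n=s\ge2$ we also obtain its leading constant.

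## 2 Preliminaries

**Notations.** Inputs lie in $\mathbb R^n$ with the norm $\|\cdot\|=\|\cdot\|_r$, where $r\in[1,\infty]$. Labels lie in $[K]$, with $K\ge2$. We fix $s\in[1,\infty)$ and let $s'$ be its conjugate exponent. Le et al. take $r=s'$; our results hold for every $r$. For a vector-valued map $f$, put

$$
\operatorname{Lip}_s(f)=\sup_{x\ne x'}\frac{\|f(x)-f(x')\|_s}{\|x-x'\|},\qquad
\omega_\epsilon(f)=\sup_{\|x-x'\|\le\epsilon}\|f(x)-f(x')\|_s\le\epsilon\operatorname{Lip}_s(f).
$$

A *network* is a ReLU network of any finite size. Logarithms are natural. The cross-entropy is $\ell(z,k)=\log\sum_je^{z_j}-z_k$. A dataset $(x_i,y_i)_{i\le N}$ has empirical distribution $\mathbb P_N$ and empirical loss $\widehat{\mathcal R}(\theta)=\mathbb E_{\mathbb P_N}\ell(\theta(X),Y)$. Jensen's inequality gives

$$
\widehat{\mathcal R}(\theta)\ge\log K-\mathsf m(\theta),\qquad\text{where}\quad
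\mathsf m(\theta)=\mathbb E_{\mathbb P_N}\Big[\theta_Y(X)-\frac1K\sum_j\theta_j(X)\Big]. \tag{1}
$$

**Wasserstein Distributionally Robust Optimization.** Let $\mathcal W_1$ be the transport distance in which moving $x$ to $x'$ costs $\|x-x'\|$ and labels cannot change. The worst-case loss and its optimal value over networks are

$$
\mathcal R(\theta;\epsilon)=\sup_{\mathcal W_1(\mathbb P,\mathbb P_N)\le\epsilon}\mathbb E_{\mathbb P}\,\ell(\theta(X),Y),\qquad
\mathcal R^\star(\epsilon)=\inf_\theta\mathcal R(\theta;\epsilon).
$$

**Lipschitz Certificates.** The *logit certificate* is

$$
\mathcal C(\theta;\epsilon)=\widehat{\mathcal R}(\theta)+c_s\,\epsilon\operatorname{Lip}_s(\theta). \tag{2}
$$

For a network in general position, $\operatorname{Lip}_s(\theta)$ is the quantity $\max_D\|J_D\|_{r\to s}$ of Le et al. We take $c_s=2^{1/s'}$, the Lipschitz constant of $\ell(\cdot,k)$ in $\ell_s$. They write $2^{1/s}$, which agrees at $s=2$. Our theorems about (2) hold for every $c_s\in[1,2]$ and so cover both choices.

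A stronger certificate treats the last layer exactly, as in Leino et al. (2021) and Singla et al. (2022). Write $\theta=W\phi+b$, where $\phi$ is a network with any number of outputs and $W$ has rows $w_k$. The *feature certificate* is

$$
\mathcal F(\phi,W,b;\epsilon)=\widehat{\mathcal R}(\theta)+\epsilon\operatorname{Lip}_s(\phi)\,\Delta(W),\qquad
\Delta(W)=\max_{j,k}\|w_j-w_k\|_{s'}. \tag{3}
$$

It is valid because the gradient of the class-$k$ loss in the features is a convex combination of the vectors $w_j-w_k$. The choice $W=I$ recovers (2). The infima of (2) and (3) thus satisfy

$$
\mathcal R^\star(\epsilon)\le\mathcal F^\star(\epsilon)\le\mathcal C^\star(\epsilon)\le\log K .
$$

## 3 The Price of Certification after Training

A small example already shows that retraining need not help.

*Remark.* Take $n=1$, $s=1$ and the constant $c_s=2$ of Le et al. Place one sample of class $k$ at $x=k$ for each $k\in[K]$, and let $\epsilon=3/8$. Summation by parts gives

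$$
\mathsf m(\theta)=\frac1K\sum_{j<K}\Big\langle\mathbf 1_{[j]}-\tfrac jK\mathbf 1,\ \theta(j)-\theta(j+1)\Big\rangle
\le\sum_{j<K}\frac{\max\{j,K-j\}}{K^2}\operatorname{Lip}_1(\theta)\le\tfrac34\operatorname{Lip}_1(\theta).
$$

By (1), every network has certificate at least $\log K$. Now consider the network $\theta_k(x)=-|x-k|\log5$. Since $\sum_{j\in\mathbb Z}5^{-|x-j|}\le3/2$, its class-$k$ loss is at most $\log\frac32+|x-k|\log5$. Hence $\mathcal R(\theta;3/8)<1.01$ for every $K$.

To measure this gap in general, we allow a loss in both the value and the radius.

**Definition 3.1** (Price). Fix $n,r,s$, and let $\kappa\ge1$. The price $\Gamma(K,\kappa)$ is the least $a$ such that

$$
\mathcal C^\star(\epsilon)\le a\,\mathcal R^\star(\kappa\epsilon)
$$

for every dataset in $\mathbb R^n\times[K]$ and every $\epsilon>0$. Replacing $\mathcal C^\star$ by $\mathcal F^\star$ defines $\Gamma_{\rm feat}(K,\kappa)\le\Gamma(K,\kappa)$.

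### 3.1 Converting a Robust Network into a Certified Network

**Theorem 3.1** (Upper bound). *For every dataset, every $\epsilon>0$ and every $a\ge1$,*

$$
\mathcal C^\star(\epsilon)\le a\,\mathcal R^\star\big(36K^{1/(as)}\epsilon\big).
$$

*Proof.* Duality provides class probabilities $p_k(x)$ whose logits are individually Lipschitz. We replace $p_k$ by $p_k^a$ and spread the missing mass uniformly over the classes. This multiplies the loss by at most $a$ and leaves effectively $O(K^{1/a})$ logits varying at each input. Appendix B.1 contains the full proof. $\square$

### 3.2 Datasets on Which No Network Can Be Certified

**Theorem 3.2** (Lower bound). *Let $n\ge4s$, let $K$ be a power of two, and let $\kappa\ge1$ and $\epsilon>0$. There is a class-balanced dataset with fewer than $K^3$ samples such that:*

*(a) $\mathcal R^\star(\kappa\epsilon)\le s(11+\log\kappa)$.*

*(b) Every map $\theta$ with $\omega_\epsilon(\theta)<\infty$ satisfies $\widehat{\mathcal R}(\theta)\ge\log K-\frac14\omega_\epsilon(\theta)$.*

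*(c) If $s\ge2$, every $\theta=W\phi+b$ with $\omega_\epsilon(\phi)<\infty$ satisfies $\widehat{\mathcal R}(\theta)\ge\log K-\frac14\omega_\epsilon(\phi)\Delta(W)$.*

*In particular, $\mathcal C^\star(\epsilon)=\log K$, and only constant networks attain this value. If $s\ge2$, then also $\mathcal F^\star(\epsilon)=\log K$.*

*Proof.* We arrange the classes in nested clusters, so that each sample is close to few classes. This gives (a). Many logits must change together along a segment between two clusters, and the $\ell_s$ constraint makes them share one budget. The resulting margins are summable over the scales, which gives (b). For (c) we repeat the configuration under a doubly transitive family of relabelings, which forces the class means of any feature map to nearly coincide. Appendix B.2 contains the full proof. $\square$

Parts (b) and (c) assume nothing about the architecture, so they apply equally to smooth activations. Together the two theorems determine the price.

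**Corollary 3.3** (Sharp trade-off). *Let $n\ge4s$, $K\ge2$ and $\kappa\ge1$. Then*

$$
\frac1{23}\Big(1+\frac{\log K}{s(1+\log\kappa)}\Big)\le\Gamma(K,\kappa)\le100\Big(1+\frac{\log K}{s(1+\log\kappa)}\Big).
$$

*For $a\ge1$, the inequality $\Gamma(K,\kappa)\le a$ holds if $\kappa\ge36K^{1/(as)}$ and fails if $\kappa<e^{-12}K^{1/(as)}$. If $s\ge2$, the same statements hold for $\Gamma_{\rm feat}$.*

The proof is in Appendix B.3. For Euclidean certificates, matching the optimal loss costs a factor of order $\sqrt K$ in the radius. Even twice the optimal loss costs a factor of order $K^{1/4}$.

The same dataset also defeats two certificates for point-wise perturbations, although this adversary is weaker.

**Corollary 3.4** (Point-wise certificates). *The dataset of Theorem 3.2 has two further properties.*

*(a) If $s\ge2$, then for all $W,b$ and all $\phi$ with $\omega_\epsilon(\phi)<\infty$,*

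$$
\mathbb E_{\mathbb P_N}\max_{\|\delta\|_s\le\omega_\epsilon(\phi)}\ell\big(W(\phi(X)+\delta)+b,\,Y\big)\ge\tfrac{15}{16}\log K-\tfrac1{16}.
$$

*(b) Some network keeps the true label of every sample among its $2(1000\kappa)^s$ largest logits under all perturbations of size $\kappa\epsilon$. Yet for every nonconstant network $\theta$, the margin test $\theta_y(x)-\theta_j(x)\ge\epsilon\operatorname{Lip}_s(\theta)$ fails for at least $K/4$ labels $j$, on average over the samples.*

The proof is in Appendix B.4.

## 4 A Critical Input Dimension

In low dimension there is less room to arrange the classes, and the answer changes.

**Theorem 4.1** (Phase transition). *Fix $n\ge1$, $r\in[1,\infty]$ and $s\in[1,\infty)$. As $K\to\infty$,*

$$
\Gamma(K,1)=
\begin{cases}
\Theta(1)&\text{if }n<s,\\[1mm]
\big(1+o(1)\big)\dfrac{\log K}{(s-1)\log\log K}&\text{if }n=s\ge2,\\[3mm]
\Theta(\log K)&\text{if }n>s\text{ or }s=1.
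\end{cases}
$$

*The implied constants may depend on $n$ and $s$. If $s\ge2$, the same formulas hold for $\Gamma_{\rm feat}(K,1)$.*

*Proof.* For the lower bounds we place the classes on a grid and spread each class over it by a flow of size $O(d^{1-n})$ at distance $d$. The $\ell_{s'}$ norm of this flow is bounded when $n>s$ or $s=1$, and is $O((\log K)^{1-1/s})$ when $n=s$. For the upper bounds we let each logit decay logarithmically with the distance from the region where its class is likely. Appendix B.5 contains the full proof. $\square$

Under the pairing $r=s'$ of Le et al., the price for $\ell_\infty$ perturbations is $\Theta(\log K)$ in every dimension. For $\ell_2$ perturbations the plane is critical.

## 5 Related Work

**Robustness Certificates.** Lipschitz regularization is exact for several convex WDRO models (Mohajerin Esfahani & Kuhn, 2018). For a fixed nonconvex loss, Cranko et al. (2021) bound the gap through a measure of nonconvexity, and Le et al. (2025) study when it vanishes for a fixed network. Chu (2026) improves Lipschitz bounds using concave majorants of growth rates. Theorem 3.2 covers this improvement when it is applied to the global $\ell_s$ modulus of the logits or features. It does not cover growth rates of the loss itself. We know of no earlier determination of the dependence on $K$ after both sides are minimized over networks.

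**Expressiveness of Lipschitz Networks.** Leino et al. (2021) and Béthune et al. (2022) show that Lipschitz functions suffice for accurate, certifiable decisions. The limitations found by Anil et al. (2019) and Leino (2023) come from particular layers or activations. The softmax bottleneck of Yang et al. (2018) comes from limited width. Our obstruction holds at every width and with exact Lipschitz constants.

**Techniques.** The envelope in Lemma A.2 is standard in WDRO duality (Gao & Kleywegt, 2023). Our conversion combines temperature scaling with label smoothing; Epasto et al. (2020) study a related trade-off between approximation and smoothness for soft-max maps. The nested-cluster argument is a form of chaining, and its spectral step is in the spirit of Forster (2002). The grid flows come from the method of random paths (Lyons & Peres, 2016). The threshold $n=s$ is the classical one for $s$-parabolicity of $\mathbb Z^n$, which for $s=2$ is Pólya's recurrence theorem.

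## 6 Conclusions

Operator-norm certificates for cross-entropy lose a factor that grows with the number of classes, even with exact Lipschitz constants and unlimited capacity. In high dimension the factor is of order $1+(\log K)/s$, so it is bounded only when $s$ is at least of order $\log K$. This supports bounding each logit or logit difference separately, an approach to which our lower bounds do not apply. We make no claim about top-1 accuracy. The constants in Theorem 3.2 are not optimized, and that example becomes informative only for very large $K$. The size of the gap on natural datasets remains open.

## A Preliminaries on Networks and WDRO

For a network $\theta$, the function $t\mapsto\mathcal R(\theta;t)$ is finite, nonnegative and nondecreasing. Mixing couplings shows that it is concave. Hence

$$
\mathcal R^\star(t\epsilon)\le t\,\mathcal R^\star(\epsilon)\qquad\text{for }t\ge1. \tag{4}
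$$

All optimal values are unchanged when the inputs and the radius are rescaled together.

Both prices are at least $1$, as one sees by placing one sample of every class at the same point. They are also nondecreasing in $K$. Indeed, deleting the outputs of absent classes cannot increase a certificate. Conversely, appending outputs $\theta_1-b$ raises the loss of the existing classes by at most $Ke^{-b}$, which tends to zero as $b\to\infty$.

**Lemma A.1** (Realization by networks). *Let $f:\mathbb R^n\to\mathbb R^K$ be Lipschitz, $t\in[1,\infty]$ and $\eta>0$. Some network $\theta$ has $\|\theta(x_i)-f(x_i)\|_\infty\le\eta$ for all $i$ and $\operatorname{Lip}_t(\theta)\le\operatorname{Lip}_t(f)+\eta$.*

*Proof.* Mollification approximates $f$ uniformly without increasing its Lipschitz constant, so assume that $f$ is smooth. Interpolate $f$ affinely on the standard triangulation of a fine grid in a cube containing the data. On each simplex, the columns of the Jacobian are difference quotients of $f$ along coordinate edges. The interpolants and their Jacobians therefore converge uniformly to $f$ and its Jacobian. Since the cube is convex, both bounds hold on it for a fine enough grid.

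Precompose with coordinatewise clipping to the cube, which is $1$-Lipschitz in $\ell_r$. The result is continuous and piecewise affine with finitely many pieces. Every such map is a ReLU network (Arora et al., 2018, Theorem 2.1). $\square$

**Lemma A.2** (Lipschitz envelope). *For $\epsilon,\eta>0$ there are $\lambda>0$ and $z:\mathbb R^n\to\mathbb R^K$ such that $\operatorname{Lip}_\infty(z)\le\lambda$ and $\widehat{\mathcal R}(z)+\lambda\epsilon\le\mathcal R^\star(\epsilon)+\eta$.*

*Proof.* Fix a network $\theta$, and let $\lambda\ge0$ be a supergradient of $\mathcal R(\theta;\cdot)$ at $\epsilon$. For arbitrary points $x_i'$, put $t=\frac1N\sum_i\|x_i'-x_i\|$. Then

$$
\frac1N\sum_i\ell(\theta(x_i'),y_i)\le\mathcal R(\theta;t)\le\mathcal R(\theta;\epsilon)+\lambda(t-\epsilon).
$$

Define $G_k(x)=\sup_{x'}\{\ell(\theta(x'),k)-\lambda\|x'-x\|\}\ge\ell(\theta(x),k)$. Taking suprema over the $x_i'$ gives

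$$
\frac1N\sum_iG_{y_i}(x_i)+\lambda\epsilon\le\mathcal R(\theta;\epsilon).
$$

For each class present in the data, $G_k$ is therefore finite and $\lambda$-Lipschitz, and we set $z_k=-G_k$. For absent classes set $z_k=z_{y_1}-b$. Then $\sum_ke^{z_k}\le1+Ke^{-b}$, so $\ell(z,k)\le G_k+Ke^{-b}$ for present classes. Take $\theta$ nearly optimal and $b$ large, and increase $\lambda$ slightly if it is zero. $\square$

Given such a map $z$, write $p=\operatorname{softmax}(z)$ and

$$
g_k=-\log p_k=\ell(z,k),\qquad\chi_k=-\log(1-p_k).
$$

A dot denotes the derivative along a unit-speed line. For a locally Lipschitz $f$, an almost-everywhere bound on $\|\dot f\|_s$ along every line bounds $\operatorname{Lip}_s(f)$. The function $v_k=\log\sum_{j\ne k}e^{z_j}-z_k$ is $2\lambda$-Lipschitz. Since $g_k=\log(1+e^{v_k})$ and $\chi_k=\log(1+e^{-v_k})$, we have

$$
|\dot g_k|\le2\lambda(1-p_k)\le2\lambda\min\{1,g_k\},\qquad|\dot\chi_k|\le2\lambda p_k. \tag{5}
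$$

## B Proofs

### B.1 Proof of Theorem 3.1

Apply Lemma A.2 at radius $36K^{1/(as)}\epsilon$. By Lemma A.1 and $c_s\le2$, it suffices to construct $f$ with

$$
\ell(f,k)\le a\,g_k\quad\text{for all }k,\qquad\operatorname{Lip}_s(f)\le18a\lambda K^{1/(as)}. \tag{6}
$$

For $a=1$ take $f=z$. For $a>1$ define

$$
\sigma=1-\sum_kp_k^a=\sum_kp_k\big(1-e^{-(a-1)g_k}\big)\in(0,1),\qquad t_k=\frac{Kp_k^a}{\sigma},\qquad f_k=\log(1+t_k).
$$

**Bound on the Loss.** We have $\sum_ke^{f_k}=K/\sigma$. Thus $\operatorname{softmax}(f)_k=p_k^a+\sigma/K\ge p_k^a$, which is the first part of (6).

**Bound on the Lipschitz Constant.** By (5),

$$
\Big|\frac{d}{dt}\log\big(1-e^{-(a-1)g_k}\big)\Big|=\frac{(a-1)|\dot g_k|}{e^{(a-1)g_k}-1}\le\frac{|\dot g_k|}{g_k}\le2\lambda .
$$

Each summand of $\sigma$ therefore has logarithmic derivative at most $4\lambda$ in absolute value, and so does $\sigma$. It follows that

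$$
|\dot f_k|\le(2a+4)\lambda\,\frac{t_k}{1+t_k}\le6a\lambda\min\{1,t_k\}.
$$

Let $M=K^{1/a}$. We claim that $\sum_k\min\{1,t_k^{1/a}\}\le3M$. This is immediate if $M\ge K/2$, so assume $M<K/2$. At most $M$ indices have $p_k\ge1/M$. Every other index has $p_k^{a-1}\le M/K\le\frac12$ and contributes at least $p_k/2$ to $\sigma$. Summing over these other indices gives

$$
\sum t_k^{1/a}=M\sigma^{-1/a}\sum p_k\le2M\sigma^{1-1/a}\le2M,
$$

which proves the claim. Since $\min\{1,t_k\}^s\le\min\{1,t_k^{1/a}\}$, we obtain $\|\dot f\|_s\le6a\lambda(3M)^{1/s}$. This proves (6). $\square$

### B.2 Proof of Theorem 3.2

We first give a general construction, which is used again in Appendix B.5.

Identify the labels with the field $\mathbb F_K$. A *template* is a family of points $(\xi_u)_{u\in\mathbb F_K}$ in $\mathbb R^n$, not necessarily distinct. Put

$$
Z=\max_u\sum_ve^{-\|\xi_u-\xi_v\|}.
$$

A *routing at scale $\epsilon$* consists of finitely many edges $\gamma=(\gamma^+,\gamma^-)$ with $\|\gamma^+-\gamma^-\|\le\epsilon$, vectors $F_\gamma\in\mathbb R^K$, and a finitely supported probability measure $\nu$. We require that

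$$
f(\xi_u)-\mathbb E_\nu f=\sum_\gamma F_\gamma(u)\big(f(\gamma^+)-f(\gamma^-)\big) \tag{7}
$$

for every $u$ and every function $f$. The *load* of the routing is $B=\frac1K\sum_\gamma\|F_\gamma\|_{s'}$.

Let $\pi$ range over the $K(K-1)$ affine permutations of $\mathbb F_K$. Choose translations $t_\pi$ so that the distance between any two translated templates exceeds the diameter of the template. The *associated dataset* consists of the $K^2(K-1)$ samples $(t_\pi+\xi_u,\pi(u))$.

**Lemma B.1** (Routing lemma). *The associated dataset has the following properties.*

*(i) $\mathcal R^\star(\epsilon')\le\log Z+2\epsilon'$ for every $\epsilon'>0$.*

*(ii) $\mathsf m(\theta)\le2B\,\omega_\epsilon(\theta)$ whenever $\omega_\epsilon(\theta)<\infty$.*

*(iii) Let $s\ge2$ and $\omega_\epsilon(\phi)<\infty$. Let $\mu_k$ be the mean of $\phi$ over class $k$, and $\mu$ its mean over all samples. Then*

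$$
\Big(\frac1K\sum_k\|\mu_k-\mu\|_s^s\Big)^{1/s}\le2B\,\omega_\epsilon(\phi).
$$

*Proof.* (i) Let $f_k(x)$ be minus the distance from $x$ to the samples of class $k$. Then $\operatorname{Lip}_\infty(f)\le1$ and $f_{\pi(v)}(t_\pi+\xi_u)=-\|\xi_u-\xi_v\|$. Hence $\widehat{\mathcal R}(f)\le\log Z$. Cross-entropy is $2$-Lipschitz in $\ell_\infty$, so the claim follows from Lemma A.1.

(ii) It suffices to treat one copy. After translating and permuting outputs, assume $t_\pi=0$ and $\pi=\mathrm{id}$. Let $\boldsymbol e_u$ be the standard basis vectors, and let $\bar F_\gamma$ be the mean entry of $F_\gamma$. The vectors $\boldsymbol e_u-\frac1K\mathbf 1$ sum to zero, so (7) gives

$$
\frac1K\sum_u\Big\langle\boldsymbol e_u-\tfrac1K\mathbf 1,\ \theta(\xi_u)\Big\rangle
=\frac1K\sum_\gamma\big\langle F_\gamma-\bar F_\gamma\mathbf 1,\ \theta(\gamma^+)-\theta(\gamma^-)\big\rangle .
$$

Apply Hölder's inequality and $\|F_\gamma-\bar F_\gamma\mathbf 1\|_{s'}\le2\|F_\gamma\|_{s'}$.

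(iii) Let $\pi$ be uniformly random. For a scalar function $h$ of $\pi$, define

$$
(\mathcal Ah)(u,k)=\mathbb E[h\mid\pi(u)=k]-\mathbb Eh .
$$

We first show that

$$
\frac1K\sum_{u,k}|(\mathcal Ah)(u,k)|^s\le2^s\,\mathbb E|h|^s. \tag{8}
$$

For real $h$, put $h_u=(\mathcal Ah)(u,\cdot)$, $Q=\frac1K\sum_{u,k}h_u(k)^2$ and $H(\pi)=\sum_uh_u(\pi(u))$. Each $h_u$ has mean zero, so $\mathbb E[hH]=Q$. For $u\ne v$, the pair $(\pi(u),\pi(v))$ is uniform over pairs of distinct labels. Therefore

$$
\mathbb EH^2=Q-\frac1{K(K-1)}\sum_k\sum_{u\ne v}h_u(k)h_v(k)\le Q+\frac Q{K-1}\le2Q,
$$

where we used $(\sum_uh_u(k))^2\ge0$. Cauchy–Schwarz now gives $Q\le2\,\mathbb Eh^2$. This extends to complex $h$ by treating real and imaginary parts separately. We also have $\max|\mathcal Ah|\le2\max|h|$. The Riesz–Thorin theorem, applied between the exponents $2$ and $\infty$, proves (8). Summing over coordinates extends (8) to vector-valued $h$ with the norm $\|\cdot\|_s$.

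Put $\Phi_u(\pi)=\phi(t_\pi+\xi_u)$. Given the label of a random sample, its index $u$ is uniform. Thus

$$
\mu_k-\mu=\frac1K\sum_u(\mathcal A\Phi_u)(u,k).
$$

By (7), $\Phi_u=\Phi+\sum_\gamma F_\gamma(u)D_\gamma$, where $\Phi$ does not depend on $u$ and $D_\gamma(\pi)=\phi(t_\pi+\gamma^+)-\phi(t_\pi+\gamma^-)$. For fixed $k$, the events $\{\pi(u)=k\}$ form a partition into equally likely parts. Hence $\sum_u(\mathcal A\Phi)(u,k)=0$, and

$$
\mu_k-\mu=\frac1K\sum_\gamma\sum_uF_\gamma(u)\,(\mathcal AD_\gamma)(u,k).
$$

Hölder's inequality in $u$ and Minkowski's inequality in $k$ give

$$
\Big(\frac1K\sum_k\|\mu_k-\mu\|_s^s\Big)^{1/s}
\le\frac1K\sum_\gamma\|F_\gamma\|_{s'}\Big(\frac1K\sum_{u,k}\|(\mathcal AD_\gamma)(u,k)\|_s^s\Big)^{1/s}.
$$

By (8), the last factor is at most $2\omega_\epsilon(\phi)$. $\square$

Suppose that $B\le1/8$. Then (1) and part (ii) give Theorem 3.2(b). For $s\ge2$ and $\theta=W\phi+b$, let $\bar w$ be the mean row of $W$. The classes are balanced, so the biases cancel and part (iii) gives

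$$
\mathsf m(\theta)=\frac1K\sum_k\langle w_k-\bar w,\ \mu_k-\mu\rangle\le\tfrac14\Delta(W)\,\omega_\epsilon(\phi).
$$

This is Theorem 3.2(c). It remains to find a template with $B\le1/8$ and small $Z$.

**Construction of the Template.** Rescale so that $\epsilon=s/\kappa$. Let $M$ be the least power of two with $M\ge(1000\kappa)^s$. If $M\ge K$, put every $\xi_u$ at the origin and use no edges. Then $B=0$ and $Z\le M$.

Otherwise let $m=\lceil4s\rceil\le\min\{n,5s\}$. Write $K/M=N_1\cdots N_J$ with $N_j=2^m$ for $j<J$ and $N_J\le2^m$. Put $R_j=2s\cdot10^j$. By comparison of volumes, a maximal $R_j/2$-separated subset of the ball of radius $R_j$ about the origin has at least $2^n$ points. Let $S_j$ consist of $N_j$ of them. Index the template by

$$
u=(i,v_1,\dots,v_J)\in[M]\times S_1\times\dots\times S_J,\qquad\xi_u=v_1+\dots+v_J .
$$

**Bound on the Worst-Case Loss.** If $j$ is the highest level at which two indices have different $v_j$, the distance between their points is at least

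$$
\frac{R_j}2-2\sum_{i<j}R_i\ge\frac{R_j}4\ge5sj. \tag{9}
$$

For a given index, at most $M2^{5sj}$ indices differ from it in this way. Hence

$$
Z\le M\Big(1+\sum_{j\ge1}(2/e)^{5j}\Big)\le2M .
$$

In both cases Lemma B.1(i) gives

$$
\mathcal R^\star(\kappa\epsilon)\le\log4+s\log(1000\kappa)+2s\le s(11+\log\kappa).
$$

**Bound on the Load.** Let $\nu$ be the point mass at the origin. For each $j$ and each suffix $(v_j,\dots,v_J)$, join $v_j+\dots+v_J$ to $v_{j+1}+\dots+v_J$ by a segment. Cut it into $\lceil R_j/\epsilon\rceil\le2R_j/\epsilon$ equal edges. On these edges, let $F_\gamma$ be the indicator of the $M_j=M2^{m(j-1)}$ indices with that suffix. Identity (7) holds by telescoping. There are $K/M_j$ suffixes at level $j$, and $\|F_\gamma\|_{s'}=M_j^{1-1/s}$. Therefore

$$
B\le\sum_j\frac{2R_j}\epsilon M_j^{-1/s}\le\frac{40\kappa}{M^{1/s}}\sum_{j\ge1}\Big(\frac{10}{16}\Big)^{j-1}\le\frac{40}{1000}\cdot\frac83<\frac18 .\qquad\square
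$$

### B.3 Proof of Corollary 3.3

**Proof of Upper Bound.** The sufficient condition on $\kappa$ is Theorem 3.1. Next take $a=1+\frac{\log K}{s(1+\log\kappa)}$, so that $K^{1/(as)}\le e\kappa$. Theorem 3.1 and (4) give $\Gamma(K,\kappa)\le36e\,a\le100a$. This bound holds in every dimension.

**Proof of Lower Bound.** Let $K'$ be the largest power of two not exceeding $K$. Theorem 3.2 and the monotonicity in $K$ give

$$
\Gamma(K,\kappa)\ge\max\Big\{1,\ \frac{\log K'}{s(11+\log\kappa)}\Big\}.
$$

The same holds for $\Gamma_{\rm feat}$ when $s\ge2$. The stated lower bound follows from $\log K'\ge\frac12\log K$ and $\max\{1,t/22\}\ge(1+t)/23$. Finally, a price of at most $a$ forces $\kappa\ge e^{-11}(K/2)^{1/(as)}\ge e^{-12}K^{1/(as)}$. $\square$

### B.4 Proof of Corollary 3.4

(a) Let $\mathcal G$ be the set of classes with $\|\mu_k-\mu\|_s\le\omega_\epsilon(\phi)$. Lemma B.1(iii) and Markov's inequality give $|\mathcal G|\ge(1-4^{-s})K\ge\frac{15}{16}K$. On a class $k\in\mathcal G$, choose $\delta=\mu-\mu_k$. By convexity, the mean perturbed loss of this class is at least $\ell(W\mu+b,k)$. Since $\sum_{k\in\mathcal G}e^{-\ell(W\mu+b,k)}\le1$, Jensen's inequality gives

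$$
\frac1K\sum_{k\in\mathcal G}\ell(W\mu+b,k)\ge\frac{|\mathcal G|}K\log|\mathcal G|\ge\tfrac{15}{16}\log K-\tfrac1{16}.
$$

The other classes have nonnegative loss.

(b) Use the units $\kappa\epsilon=s$, and take the map $f$ from Lemma B.1(i). By (9), each sample has $f_y-f_j\ge5s$ for all but at most $M\le2(1000\kappa)^s$ labels $j$. A perturbation of size $s$ changes this margin by at most $2s$. A sufficiently accurate network from Lemma A.1 therefore keeps all these margins positive.

Now let $\tau=\epsilon\operatorname{Lip}_s(\theta)>0$, and define

$$
\psi_k=\frac1K\sum_j\operatorname{clip}_{[-\tau,\tau]}(\theta_k-\theta_j).
$$

Then $\sum_k\psi_k=0$. If $d=\theta(x)-\theta(x')$, then $|\psi_k(x)-\psi_k(x')|\le|d_k|+\frac1K\|d\|_1$, so $\omega_\epsilon(\psi)\le2\tau$. Let $q$ be the probability that a random sample and a uniform label $j$ pass the margin test. Lemma B.1(ii) gives

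$$
(2q-1)\tau\le\mathbb E_{\mathbb P_N}\psi_Y(X)=\mathsf m(\psi)\le\tau/2 .
$$

Thus $q\le3/4$. $\square$

### B.5 Proof of Theorem 4.1

In this subsection, $C$ denotes constants that depend only on $n$ and $s$.

**Proof of Lower Bound.** For $n<s$ we only need that the prices are at least $1$. In the other cases, monotonicity in $K$ lets us assume that $K$ is a power of two. Write $K=Mq^n$, with $M$ and $q$ powers of two to be chosen. The template is the grid $[q]^n$, with each point repeated $M$ times. Then

$$
Z\le M\sum_{v\in\mathbb Z^n}e^{-\|v\|_\infty}\le CM .
$$

We route at scale $\epsilon=1$ along the grid edges, with $\nu$ uniform on the grid. For grid points $x,y$, move a point along the segment from $x$ to $y$ and round its coordinates, carrying out simultaneous changes one at a time. This gives a simple grid path whose vertices lie within $\ell_\infty$-distance $1$ of the segment. For an index $u$ located at $x$, let $F_\gamma(u)$ be the average over $y$ of the signed indicator that this path uses $\gamma$. Then (7) holds and $|F_\gamma(u)|\le1$.

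Let $w$ be an endpoint of $\gamma$, and suppose that $d=\|w-x\|_\infty\ge1$. Translate so that $x=0$, and choose $i$ with $|w_i|=d$. If the path to $y$ visits $w$, then $w=ty+\zeta$ with $t\in[0,1]$ and $\|\zeta\|_\infty\le1$. For every $j$ it follows that

$$
|w_iy_j-w_jy_i|=|\zeta_iy_j-\zeta_jy_i|\le2q .
$$

Given $y_i$, each other coordinate of $y$ thus has at most $4q/d+1\le5q/d$ possible values. Hence $|F_\gamma(u)|\le C(1+d)^{1-n}$, and this bound also holds for $d=0$.

At most $C(1+d)^{n-1}$ grid points lie at $\ell_\infty$-distance $d$ from $w$. For $s>1$ we obtain

$$
\|F_\gamma\|_{s'}^{s'}\le CM\sum_{d=0}^{q-1}(1+d)^{-(n-1)/(s-1)} .
$$

For $s=1$ we use $\|F_\gamma\|_\infty\le1$. There are at most $nq^n$ edges, so

$$
B\le
\begin{cases}
CM^{-1/s}&\text{if }n>s\text{ or }s=1,\\
CM^{-1/s}(\log K)^{1-1/s}&\text{if }n=s\ge2.
\end{cases}
$$

Thus $B\le1/8$ once $M\ge M_0$, where $M_0=C$ in the first case and $M_0=C(\log K)^{s-1}$ in the second. For large $K$ we can choose $q$ so that $M_0\le M\le2^nM_0$. By Appendix B.2, the associated dataset has

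$$
\mathcal C^\star(1)=\log K,\qquad\mathcal R^\star(1)\le\log M_0+C,
$$

and $\mathcal F^\star(1)=\log K$ if $s\ge2$. These are the required lower bounds.

**Proof of Upper Bound.** The bound $O(\log K)$ was proved in Appendix B.3, so it remains to treat $n<s$ and $n=s\ge2$. Take $z$ from Lemma A.2 at radius $\epsilon$, and rescale so that $\lambda=1$. Suppose that a Lipschitz map $h:\mathbb R^n\to[0,\infty)^K$ satisfies

$$
\sum_ke^{-h_k}\le a_0,\qquad h_k\le a_1g_k,\qquad\operatorname{Lip}_s(h)\le a_2. \tag{10}
$$

Put $f=\chi-h$. By (5), $\operatorname{Lip}_s(f)\le a_2+2$. For $j\ne y$ we have $1-p_j\ge p_y$, so $\chi_j\le g_y$. Also $e^{-\chi_y}=1-p_y\le g_y$. Therefore

$$
\ell(f,y)\le\log\big(1+a_0\,g_y\,e^{h_y+g_y}\big)\le h_y+g_y+\log(1+a_0g_y)\le(a_0+a_1+1)\,g_y .
$$

If (10) can be achieved for every such $z$, Lemmas A.1 and A.2 give

$$
\Gamma(K,1)\le\max\{a_0+a_1+1,\ 2a_2+4\}. \tag{11}
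$$

We also need a counting bound. For $t\ge1$, a ball of radius $t$ is covered by $(3t)^n$ unit balls. If $g_k\le T$ somewhere in a unit ball, then $p_k\ge e^{-T-2}$ at its center by (5). Hence, for every $x$,

$$
\#\{k:\ g_k(x')\le T\text{ for some }x'\text{ with }\|x'-x\|\le t\}\le Ce^Tt^n. \tag{12}
$$

*Case $n<s$.* Put $\alpha=2/(s-n)$ and

$$
\rho_k(x)=\min_{x'}\big\{e^{\alpha g_k(x')}+\|x-x'\|\big\}\ge1,\qquad h_k=s\log\rho_k .
$$

By (12) with $T=\alpha^{-1}\log t$, at most $Ct^{(n+s)/2}$ indices have $\rho_k(x)\le t$. The $i$-th smallest of the numbers $\rho_k(x)$ is therefore at least $(i/C)^{2/(n+s)}$. Since $2s>n+s$, it follows that

$$
\sum_ke^{-h_k}=\sum_k\rho_k^{-s}\le C .
$$

Taking $x'=x$ gives $h_k\le s\alpha g_k$. Each $\rho_k$ is $1$-Lipschitz, so $|\dot h_k|\le s/\rho_k$ and $\operatorname{Lip}_s(h)\le C$. All three constants in (10) are bounded, and (11) gives $\Gamma(K,1)\le C$.

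*Case $n=s\ge2$.* Let $0<T\le\log K$ and $U_k=\{x:g_k(x)\le T\}$. With the convention $\inf\emptyset=\infty$, define

$$
h_k(x)=\min\Big\{\log K,\ \inf_{x'\in U_k}\big[g_k(x')+(n+1)\log(1+\|x-x'\|)\big]\Big\}.
$$

On $U_k$ we have $h_k\le g_k$. Outside $U_k$ we have $h_k\le\log K\le g_k(\log K)/T$. Thus we may take $a_1=(\log K)/T$.

Every $x'$ lies within distance $n$ of some $x+v$ with $v\in\mathbb Z^n$. For this $v$ we have $p_k(x')\le e^{2n}p_k(x+v)$ and $1+\|v\|\le(1+n)(1+\|x-x'\|)$. Hence

$$
\sum_ke^{-h_k(x)}\le1+C\sum_{v\in\mathbb Z^n}(1+\|v\|)^{-n-1}\sum_kp_k(x+v)\le C,
$$

so we may take $a_0=C$.

Finally, put $\rho_k(x)=1+\operatorname{dist}(x,U_k)$. On the ball of radius $\delta<1$ about $x$, every function in the infimum is $\frac{n+1}{\rho_k(x)-\delta}$-Lipschitz. Letting $\delta\to0$ gives $|\dot h_k|\le(n+1)/\rho_k$. By (12), the $i$-th smallest of the numbers $\rho_k(x)$ satisfies $\rho^{-n}\le Ce^T/i$. Summing over $i\le K$ and using $n=s$, we may take $a_2=C(e^T\log K)^{1/s}$.

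For large $K$, choose $e^T=(\log K)^{s-1}(\log\log K)^{-2s}$. Then

$$
a_1=\big(1+o(1)\big)\frac{\log K}{(s-1)\log\log K},\qquad a_2=\frac{C\log K}{(\log\log K)^2},
$$

and (11) completes the proof. $\square$
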